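\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\V}{\mathcal{V}}
\DeclareMathOperator{\arccosh}{arccosh}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\covol}{covol}
\DeclareMathOperator{\im}{Im}

\title{Asymptotically shortest plane wave decompositions\\ for fast convolution in $\R^2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The Sparse Bessel Decomposition and related fast convolution methods split a Green's kernel into a near field of radius $a$ and a sum of $N$ plane waves. We study the least possible $N$ as $a\to0$, allowing arbitrary complex frequencies and weights. For $\log|x|$, with uniform error $\varepsilon=o(a)$ on $a\le|x|<1$, we prove that $N\sim\log^2(a/\varepsilon)/(16a^2)$. We then treat the Laplace and Helmholtz kernels on any bounded symmetric convex planar domain, with backward error $\varepsilon\le1/2$ and a wavenumber $k$ that is zero or lies between two fixed powers of $a$. Here $N$ has order $\ell(k+\ell)$, where $\ell=\arccosh(1/\varepsilon)/a$. We find the exact constant when $k\le1.6\,\ell$, when $k/\ell\to\infty$, and, for even near fields and $\varepsilon\to0$, in the whole intermediate range. The optimum is reached by evanescent waves carried by a cascade of lattices. For the Laplace kernel on a disc, at small backward error, it cannot be reached with real frequencies and positive weights.
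\end{abstract}

\section*{Introduction}

An iterative boundary element solver spends most of its time on sums
\[ q_i=\sum_{j=1}^{N_z}G(z_i-z_j)f_j,\qquad 1\le i\le N_z, \]
where $G$ is a Green's kernel. One family of fast methods, which needs no tree, rests on a decomposition
\begin{equation}\label{split}
G\approx S+u,\qquad u(x)=\sum_{\nu=1}^{N}w_\nu e^{i\xi_\nu\cdot x},
\end{equation}
valid on a set $D$ containing the differences $z_i-z_j$. The near field $S$ vanishes for $|x|>a$ and gives a sparse matrix. The sum $u$, whose \emph{length} is $N$, is applied by nonuniform fast Fourier transforms. Examples are Ewald summation, the method of Potts, Steidl and Nieslony \cite{PSN}, the Sparse Cardinal Sine Decomposition \cite{AA}, and Averseng's Sparse Bessel Decomposition (SBD) \cite{Av}.

For given $a$ and accuracy $\varepsilon$, these methods compete to make $N$ small. For the logarithm, \cite{Av} obtains $N=O(a^{-2}|\log\varepsilon|^2)$ and argues that its Bessel series is as sparse as can be hoped. For the Helmholtz kernel it uses at least of order $k^2$ waves. More recent splittings use prolate spheroidal functions \cite{JG,BTK}. Among radial Coulomb splittings in $\R^3$, these minimize the relative mean square truncation error of the force for a prescribed ball of frequencies \cite[Lemma 3.2]{JLL}. In all these works the arrangement of the frequencies is chosen beforehand.

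Here we ask how short $u$ can be when nothing is prescribed, so that $w_\nu\in\C$ and $\xi_\nu\in\C^2$ are arbitrary. A wave with $\im\xi_\nu\ne0$ is called \emph{evanescent}. Throughout, $D$ is a fixed nonempty bounded open convex set with $D=-D$, and $|D|$ is its measure. We begin with the error criterion of \cite{Av}.

\begin{theorem}\label{T1}
Let $D\subset\R^2$. Let $N_\infty$ be the least length of a sum $u$ such that $\big|\log|x|-u(x)\big|\le\varepsilon$ for all $x\in D$ with $|x|\ge a$. If $a\to0$ and $\varepsilon/a\to0$, then
\[ N_\infty\sim\frac{|D|}{16\pi}\left(\frac{\log(a/\varepsilon)}{a}\right)^2 . \]
\end{theorem}

To cover fixed tolerances and oscillatory kernels, we use a backward error. Let $P=-\Delta-k^2$, and let $G$ be its outgoing fundamental solution (the usual Laplace kernel if $k=0$).

\begin{definition}\label{acc}
Let $S$ be a distribution supported in $|x|\le a$. The decomposition \eqref{split} has \emph{backward error} $\varepsilon$ if there is a compactly supported distribution $\rho$ such that
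\[ S+u=G+G*\rho\ \text{ in }D,\qquad |\hat\rho(\xi)|\le\varepsilon\ \text{ for all real }\xi . \]
We write $N_{\min}$ for the least length of $u$ among all such decompositions.
\end{definition}

Suppose the sources and targets lie in a set $\Omega$ with $\Omega-\Omega\subset D$. The computed potential of a density $f$ is then the exact potential of $f+\rho*f$, and $\|\rho*f\|_{H^s}\le\varepsilon\|f\|_{H^s}$ for every $s$.

\begin{theorem}\label{T2}
Let $D\subset\R^2$ and fix $\kappa\ge1$. Let $a\to0$, while $\varepsilon\in(0,\frac12]$ and $k\in\{0\}\cup[a^\kappa,a^{-\kappa}]$ may vary with $a$. Put
\[ \ell=\frac{\arccosh(1/\varepsilon)}{a}. \]
Then $N_{\min}$ lies between two positive constants times $\ell(k+\ell)$. Moreover:
\begin{itemize}
\item[(i)] If $k\le1.6\,\ell$, then $N_{\min}\sim\dfrac{|D|}{16\pi}\,(k^2+\ell^2)$.
\item[(ii)] If $k/\ell\to\infty$, then $N_{\min}\sim\dfrac{|D|}{4\pi}\,k\ell$.
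\item[(iii)] If $k/\ell\to\tau\in(0,\infty)$ and $\varepsilon\to0$, then the least length among decompositions with $S$ even is asymptotic to $\dfrac{|D|}{16\pi}\,\Phi(\tau)\ell^2$. The function $\Phi$ is defined by elliptic integrals in \eqref{Phi}.
\end{itemize}
\end{theorem}

The real parts of our frequencies fill a disc in case (i), and a thin ring around $|\xi|=k$ in case (ii).

These constants are smaller than sampling theory suggests. Sampling the spectrum on a lattice without aliasing amounts to packing translates of $D/2$; see \cite{Ku}, and \cite{Hu} for packing obstructions to positive cubature. For the unit disc and $k=0$, the hexagonal lattice gives $\sqrt3\,\ell^2/(8\pi)$ waves. Theorem~\ref{T2} gives $\ell^2/16$, which is what one would get if discs could tile the plane. Positive quadratures cannot do this.

\begin{theorem}\label{T3}
Let $D$ be the unit disc and $k=0$. Let $N_+$ be the least length of a decomposition with backward error $\varepsilon$, real frequencies and nonnegative weights. Then
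\[ \liminf_{\varepsilon\to0}\ \liminf_{a\to0}\ N_+/N_{\min}>1.1 . \]
\end{theorem}

The main new ingredient is a cascade of lattices, in which each lattice cancels an alias of an earlier one. A hint that complex nodes might reach a volume bound came from Flavi's computation of the border rank of powers of ternary quadratic forms \cite{Fl}, whose method is different. Evanescent waves are used for another purpose, stability, in \cite{PHM}. Keeping only a neighbourhood of $|\xi|=k$ in Fourier space is an idea of Beylkin, Kurcz and Monz\'on \cite{BKM}. Our lower bounds combine a dimension count in the spirit of Landau \cite{La} with inequalities of Remez type \cite{TY,EY}.

Section~\ref{s:sum} outlines the argument. Section~\ref{s:casc} builds the cascades, and Section~\ref{s:up} turns them into plane wave sums. Section~\ref{s:low} contains the lower bounds. Theorems~\ref{T1} and~\ref{T2} are proved in Section~\ref{s:app}, and Theorem~\ref{T3} in Section~\ref{s:pos}. We end with remarks on complexity.

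\section{Summary of the construction}\label{s:sum}
\numberwithin{equation}{section}

\paragraph{Choice of a window.} We take a distribution $\varphi$ supported in $|x|\le a$, with $\hat\varphi=1$ on $|\xi|=k$ and $|\hat\varphi|\le\varepsilon$ outside a set $\Sigma$. The near field is $G-G*\varphi$.

\paragraph{Sampling of the spectrum.} We sample the spectrum of $G*\varphi$ near $\Sigma$ on a lattice that is deliberately too coarse. An imaginary shift of the frequencies damps the aliases in one half-plane. Further lattices cancel the remaining aliases, which is cheap when they lie near $\partial D$. In total we use about $|D||\Sigma|/(16\pi^2)$ waves.

\paragraph{Optimality.} Conversely, every decomposition defines such a $\varphi$, and its length is at least about $|D||\Sigma|/(16\pi^2)$. It remains to minimize $|\Sigma|$.

\paragraph{Notation.} We work in $\R^d$ with $d\in\{2,3\}$, and $B_r$ is the open ball of radius $r$ about $0$. We put $\hat f(\xi)=\int f(x)e^{-i\xi\cdot x}dx$ and $\sinc t=(\sin t)/t$. The dual of a lattice $\Lambda$ is $\Lambda^*=\{\xi:\xi\cdot\Lambda\subset2\pi\Z\}$. We denote by $\mathcal B_a$ the space of entire functions of one variable that have exponential type at most $a$ and are bounded on $\R$. They satisfy $|f(z)|\le e^{a|\im z|}\sup_\R|f|$. Constants may depend on $D$, $\kappa$ and on auxiliary parameters fixed before $a\to0$.

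\section{Cascades of lattices}\label{s:casc}

\subsection{Cancellation of the aliases}

\begin{definition}
A \emph{cascade} for $D$ is a finite list $(x_j,\Lambda_j,n_j)_{0\le j\le J}$ of points $x_j\in D$, lattices $\Lambda_j$ and unit vectors $n_j$, with $x_0=0$ and the following property. If $\lambda\in\Lambda_j\setminus\{0\}$, $\lambda\cdot n_j\ge0$ and $x_j+\lambda\in D$, then $x_j+\lambda=x_i$ for some $i>j$. Such a point is a \emph{forward alias} of the entry $j$. The \emph{cost} of the cascade is $\sum_j\covol\Lambda_j$, and $\V(D)$ is the infimum of all costs.
\end{definition}

Clearly $\V(tD)=t^d\V(D)$ for $t>0$.

\begin{lemma}\label{elim}
Fix a cascade for $D$. For every $T\ge1$ there are $v_j\in\R^d$ and $c_j\in\R$, with $|v_j|\le CT$ and $|c_j|\le e^{CT}$, such that the measure
\[ \mu=\sum_j c_j\sum_{\lambda\in\Lambda_j}e^{v_j\cdot\lambda}\,\delta_{x_j+\lambda} \]
satisfies $|\mu-\delta_0|(D)\le Ce^{-T}$.
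\end{lemma}

\begin{proof}
Let $R$ be the diameter of $D$. Finitely many points $x_j+\lambda$ lie in $D$. Hence there is $\gamma>0$ such that those with $\lambda\cdot n_j<0$ satisfy $\lambda\cdot n_j\le-\gamma$. Choose $K\ge2$ with $\gamma K\ge2R+1$, and put $v_j=K^{j+1}Tn_j$.

Assign each forward alias of the entry $j$ to one index $i>j$ for which it equals $x_i$. Put $c_0=1$ and
\[ c_i=-\sum_j c_je^{v_j\cdot(x_i-x_j)}, \]
where $j$ runs over the entries with an alias assigned to $i$. Then $|c_i|\le e^{R|v_{i-1}|}\sum_{j<i}|c_j|$, so $|c_i|\le2^J\exp(2RK^iT)$ by induction.

The terms with $\lambda=0$ and $i\ge1$ cancel all the forward aliases. What is left of $\mu-\delta_0$ in $D$ consists of terms with $\lambda\cdot n_j\le-\gamma$. Each has mass at most $2^J\exp\big((2R-\gamma K)K^jT\big)\le2^Je^{-T}$.
\end{proof}

\subsection{An optimal cascade in the plane}

\begin{proposition}\label{arch}
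If $d=2$, then $\V(D)\le|D|/4$.
\end{proposition}

The proof exhausts one half of $D$ by triangles, as in Archimedes' quadrature of the parabola. Each triangle costs half its area.

\begin{proof}
A \emph{cap} is a nonempty set $U=D\cap\{x\cdot n>t\}$ with $|n|=1$ and $t\ge0$. Call $x\cdot n-t$ the height of $x$. The section of $D$ at height $0$ is an open segment $(p,q)$, the base of $U$. Let $m$ be its midpoint, and let $s\in\partial D$ be a point of greatest height $h$.

The length of a section of $D$ is an even function of $x\cdot n$, concave on its support. Thus every section of positive height has length at most $|p-q|$. In particular, the triangle $pqs$ covers at least half of $U$.

Attach to $U$ the entry $(m,\Lambda,n)$, where
\[ \Lambda=\Z\,\frac{q-p}{2}+\Z\,\frac{s-p}{2},\qquad \covol\Lambda=\tfrac12\operatorname{area}(pqs). \]
The set $m+\Lambda=p+\Lambda$ consists of rows at heights $jh/2$, $j\in\Z$, with spacing $|p-q|/2$. Row $0$ meets $D$ only at $m$. The rows $j\ge2$ do not meet $D$. Row $1$ contains $(p+s)/2$ and $(q+s)/2$, which lie in $\overline D$. No other point of this row lies in $D$, since the section at height $h/2$ would then be longer than $|p-q|$. So these two midpoints are the only possible forward aliases.

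Suppose $(p+s)/2\in D$. Let $U'$ be the part of $D$ beyond the line $ps$, on the side opposite to $q$. It is connected, contains points of positive height and avoids $(p,q)$. Hence $U'\subset U$. In particular $0\notin U'$, so $U'$ is a cap with base $(p,s)$. The same applies to $(q+s)/2$. We obtain at most two caps, the \emph{children} of $U$. They are disjoint from the triangle. They are also disjoint from each other, because a point beyond both lines has height greater than $h$. Their total area is at most $|U|/2$, and the forward aliases are the midpoints of their bases.

Start from a half of $D$, for which $m=0$, and list the caps generation by generation up to generation $g$. For the caps of generation $g$, use instead the lattice $\Z(q-p)+\Z(s-p)$. It has no forward alias, and its covolume is at most $2|U|$. The list is then a cascade.

The triangles of the earlier generations do not overlap and lie in a half of $D$. The caps of generation $g$ have total area at most $2^{-g}|D|/2$. The cost is therefore at most $|D|/4+2^{-g}|D|$, and $g$ is arbitrary.
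\end{proof}

\begin{remark}
On the unit disc, four lattices already beat the hexagonal cost $\sqrt3/2\approx0.866$. Take a hexagonal lattice of spacing $\sqrt3/2$ and a generic $n_0$. Cancel each of its three forward aliases by a rectangular lattice with tangential step $1/2$, radial step $1-\sqrt3/2$ and outward vector $n_j$. The cost is $3/2-3\sqrt3/8\approx0.850$.
\end{remark}

\section{From a window to plane waves}\label{s:up}

A \emph{window} is an even function $F\in\mathcal B_a$ with $F(k)=1$. We have $|\im\sqrt{\zeta\cdot\zeta}|\le|\im\zeta|$ on $\C^d$. By the Paley--Wiener--Schwartz theorem, there is thus a distribution $\varphi$ supported in $\overline B_a$ with
\[ \hat\varphi(\xi)=F(|\xi|),\qquad|\hat\varphi(\xi+iv)|\le e^{a|v|}\sup_\R|F| . \]
The function $(1-F(t))/(t^2-k^2)$ is also even and in $\mathcal B_a$. In the same way, it defines a radial function $S\in L^2$ supported in $\overline B_a$. Since $PS=\delta_0-\varphi$,
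\begin{equation}\label{near}
S=G-G*\varphi .
\end{equation}

\begin{proposition}\label{up}
Fix $A,p\ge1$ and $\eta>0$. Let $k$ be as in Theorem~\ref{T2}, let $L\ge1$, and put $\ell=L/a$ and $X=\ell e^L$. Let $F$ be a window with $|F|\le e^{AL}$ on $\R$, and let
\[ \Sigma=\{r_1\le|\xi|\le r_2\},\qquad0\le r_1\le k\le r_2,\qquad\ell/A\le r_2-r_1\le A\ell . \]
If $a$ is small enough in terms of $D,\kappa,A,p,\eta$, there are $h\in C_c^\infty(B_1)$ with $0\le\hat h\le1$, and a sum $u$ of length at most $(\V(D)+\eta)|\Sigma|/(2\pi)^d$, such that
\[ |\hat\varphi|\,(1-\hat h)\le X^{-p}\ \text{ on }\Sigma,\qquad\|u-G*\varphi*h\|_{C^2(D)}\le X^{-p}. \]
\end{proposition}

\begin{proof}
Call a quantity \emph{moderate} if it is $O(X^C)$ for some $C$, and \emph{negligible} if it is $O(X^{-C})$ for every $C$. The quantities $k$, $r_2$, $\sup|F|$ and the integral of $|G|$ over a fixed ball are moderate.

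We have $\log X=\log\ell+a\ell=o(\ell)$. Put
\[ r=\sqrt{\ell\log X},\qquad n=\lfloor cr\rfloor, \]
where $c>0$ is a small constant. Then $r=o(\ell)$, and $e^{-n}$ is negligible. Write $\Sigma_t=\Sigma+B_t$, and note that $|\Sigma_{3r}|\sim|\Sigma|$.

Fix a slightly larger dilate $D'$ of $D$ and a cascade for $D'$ of cost less than $\V(D)+\eta/2$. Fix $b\in(0,1)$ with $D+B_{3b}\subset D'$, and assume $a<b$. We use three cutoffs in $C_c^\infty$, with values in $[0,1]$:
\begin{itemize}
\item[] $\theta_0$ is even, equals $1$ on $B_{b/4}$ and is supported in $B_{b/2}$;
\item[] $\theta_1$ equals $1$ on $B_{b/2}$ and is supported in $B_b$;
\item[] $\theta_2$ equals $1$ on $D'$ and is supported in $2D'$.
\end{itemize}
They can be chosen so that $|\partial^\alpha\theta_i|\le(Cn)^{|\alpha|}$ for $|\alpha|\le2n$, with $C$ independent of $n$ \cite[Theorem 1.4.2]{Ho}.

\emph{Step 1: the filter $h$.} Let $w=\theta_0*\theta_0/\|\theta_0\|_2^2$. Then $\hat w\ge0$ and $\int\hat w=(2\pi)^d$. Integrate by parts $n$ times. If $c$ is small, we obtain for $|\xi|\ge r$
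\[ |\hat w(\xi+iv)|\le Ce^{b|v|}(Cn/|\xi|)^n\le Ce^{b|v|-n}(r/|\xi|)^n . \]
Define $\hat h=(2\pi)^{-d}\hat w*1_{\Sigma_r}$. Then $h\in C_c^\infty(B_b)$ and $0\le\hat h\le1$, and $1-\hat h$ is negligible on $\Sigma$. Moreover,
\begin{equation}\label{hdecay}
|\hat h(\xi+iv)|\le C|\Sigma_r|\,e^{b|v|-n}(r/t)^n\qquad\text{if }t=\operatorname{dist}(\xi,\Sigma_r)\ge r .
\end{equation}
Put $\psi=\theta_2-\theta_1$. On $D$ we have $G*\varphi*h=W_1+W_2$, where
\[ W_1=(\theta_1G)*\varphi*h,\qquad W_2=(\psi G)*\varphi*h . \]

\emph{Step 2: the part $W_1$.} This function is smooth and supported in $B_{3b}$. Its $C^2$ norm is moderate by \eqref{hdecay}. Apply Lemma~\ref{elim} to $D'$, with $T$ a large fixed multiple of $\log X$. Then
\[ \|\mu*W_1-W_1\|_{C^2(D)}\le\tfrac12X^{-p}, \]
and the numbers $c_j$ and $e^{|v_j|}$ are moderate. Poisson's formula, applied to $W_1(x)e^{-v_j\cdot x}$, gives
\[ \mu*W_1(x)=\sum_j\frac{c_j}{\covol\Lambda_j}\sum_{\xi\in\Lambda_j^*}\hat W_1(\xi-iv_j)\,e^{i(\xi-iv_j)\cdot(x-x_j)} . \]
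The factors $\widehat{\theta_1G}$ and $\hat\varphi$ are uniformly moderate at the points $\xi-iv_j$. By \eqref{hdecay}, the terms with $\xi\notin\Sigma_{2r}$ therefore have a negligible sum in $C^2(D)$. We keep the other terms. The lattices are fixed and $r\to\infty$, so their number is at most
\[ (2\pi)^{-d}\,|\Sigma_{3r}|\sum_j\covol\Lambda_j . \]

\emph{Step 3: the part $W_2$.} Let $t=\big||\xi|-k\big|\ge r$. For $g\in C_c^\infty(\R^d\setminus\{0\})$ we have $\int G\,P(ge^{-i\xi\cdot x})=0$. This can be written
\[ \int Gg\,e^{-i\xi\cdot x}=\int G\,(Qg)\,e^{-i\xi\cdot x},\qquad Q=\frac{\Delta-2i\xi\cdot\nabla}{|\xi|^2-k^2}. \]
Apply this identity $n$ times, starting from $g=\psi$. Since $\big||\xi|^2-k^2\big|\ge t\max(t,|\xi|)$ and $n\le t$,
\[ |Q^n\psi|\le(Cn/t)^n\le e^{-n}(r/t)^n \]
for small $c$. Thus $|\hat W_2(\xi)|$ is at most a moderate multiple of $e^{-n}(r/t)^n$.

Expand $W_2$ in Fourier series on a fixed cube containing $D$ and the support of $W_2$. The terms with $t\ge r$ have a negligible sum in $C^2$. The number of other terms is $O\big(r(k+r)^{d-1}\big)=o(|\Sigma|)$.

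The sum $u$ of the terms kept in Steps 2 and 3 has the required properties.
\end{proof}

\begin{corollary}\label{cor}
In Proposition~\ref{up}, let $L=\arccosh(1/\varepsilon)$ with $\varepsilon\le\frac12$. Suppose that $|F(|\xi|)|\le(1-c)\varepsilon$ outside $\Sigma$, for a fixed $c\in(0,1)$. Then, as $a\to0$, there is a decomposition with backward error $\varepsilon$, radial near field and length at most $(\V(D)+o(1))|\Sigma|/(2\pi)^d$.
\end{corollary}

\begin{proof}
Apply the proposition to $(1+\eta)D$ with $p=2\kappa+2$. Take $\chi\in C_c^\infty((1+\eta)D)$ equal to $1$ on $D$, and put
\[ \rho=(\varphi*h-\varphi)+P\big(\chi\,(u-G*\varphi*h)\big). \]
By \eqref{near}, $S+u=G+G*\rho$ in $D$. Note that $\varepsilon\ge1/X$. The transform of the first term of $\rho$ is bounded by $(1-c)\varepsilon$. The second term has $L^1$ norm $O\big((1+k^2)X^{-p}\big)=o(\varepsilon)$. Finally, $\eta$ is arbitrary.
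\end{proof}

\section{Lower bounds}\label{s:low}

\subsection{Length and measure of the spectrum}

\begin{lemma}\label{count}
Fix a bounded open set $\Omega\subset\R^d$ and $\eta\in(0,1)$. The following holds for all small $a$. Let $\varphi$ be supported in $\overline B_a$, with $\hat\varphi$ bounded on $\R^d$. Suppose that the operator $Tf=(\varphi*f)|_\Omega$ on $L^2(\Omega)$ is within $t>0$, in norm, of an operator $R$ of rank at most $N$. Then
\[ N\ge(1-\eta)\frac{|\Omega||\Sigma|}{(2\pi)^d},\qquad\Sigma=\{\xi\in\R^d:|\hat\varphi(\xi)|>(1+\eta)t\}. \]
\end{lemma}

\begin{proof}
Choose disjoint closed axis-parallel cubes $Q_1,\dots,Q_m\subset\Omega$ with a common side $s$, such that $ms^d\ge(1-\eta/2)|\Omega|$. Let $Q_j^+$ be the concentric cube of side $s+4a$. For small $a$, the cubes $Q_j^+$ are disjoint and contained in $\Omega$, and $\beta=(1+4a/s)^d-1$ is at most $\eta^2/2$.

Let $Y$ be a finite subset of $\Sigma\cap(\omega+\frac{2\pi}{s}\Z^d)$. Consider the space spanned by the functions $1_{Q_j^+}e^{i\xi\cdot x}$ with $\xi\in Y$. It has dimension $m\,\#Y$. These functions are orthogonal for the norm $\|f\|_0^2=\sum_j\int_{Q_j}|f|^2$. On $\bigcup_jQ_j$, the operator $T$ multiplies each of them by $\hat\varphi(\xi)$. Hence $\|Tf\|\ge(1+\eta)t\|f\|_0$ on this space.

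The nonnegative form $\|f\|^2-\|f\|_0^2$ has trace $\beta m\,\#Y$ relative to $\|\cdot\|_0$. So $\|f\|^2\le(1+\eta)\|f\|_0^2$ on a subspace of dimension at least $(1-\eta/2)m\,\#Y$. On that subspace $\|Tf\|>t\|f\|$ for $f\ne0$, and $R$ is injective. This gives $N\ge(1-\eta/2)m\,\#Y$.

The mean over $\omega$ of the number of points of $\omega+\frac{2\pi}{s}\Z^d$ in $\Sigma$ is $(s/2\pi)^d|\Sigma|$. The result follows.
\end{proof}

Consider now any decomposition of length $N$ with backward error $\varepsilon$. Put $\varphi=\delta_0-PS$. This distribution is supported in $\overline B_a$, and
\begin{equation}\label{phi}
\hat\varphi=1\ \text{ on }|\xi|=k,\qquad\varphi=Pu-\rho\ \text{ in }D .
\end{equation}
Multiplying the second identity by a cutoff equal to $1$ near $\overline B_a$ shows that $\hat\varphi$ is bounded. Convolution by $Pu$ has rank at most $N$, whatever the frequencies and weights. Lemma~\ref{count} with $\Omega=D/2$ yields, for small $a$,
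\begin{equation}\label{low}
N\ge(1-\eta)\frac{|D|}{(4\pi)^d}\,\big|\{|\hat\varphi|>(1+\eta)\varepsilon\}\big| .
\end{equation}

\subsection{The smallest possible spectrum}

\begin{proposition}\label{area}
Let $\varphi$ be supported in $\overline B_a$, with $\hat\varphi$ bounded. Let $\lambda>0$ and $\Sigma=\{|\hat\varphi|>1/\cosh(a\lambda)\}$.
\begin{itemize}
\item[(i)] If $|\hat\varphi|=1$ at some real point, then $|\Sigma|\ge|B_\lambda|$.
\item[(ii)] If $d=2$, $\hat\varphi=1$ on $|\xi|=k$ and $k^2\le\frac{3\sqrt3}{2}\lambda^2$, then $|\Sigma|\ge\pi(k^2+\lambda^2)$.
\item[(iii)] If $d=2$, $\hat\varphi=1$ on $|\xi|=k$ and $k/\lambda\to\infty$, then $|\Sigma|\ge(4\pi-o(1))k\lambda$.
\end{itemize}
\end{proposition}

We restrict $\hat\varphi$ to lines and use the next lemma. Its last assertion is the analogue for entire functions of the sharp Remez inequality of \cite{TY}. We also need the weighted form.

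\begin{lemma}\label{remez}
Let $f\in\mathcal B_a$ and $x\in\R$, with $|f(x)|=\cosh(a\lambda)$ and $\lambda>0$. Let $E=\{t\in\R:|f(t)|>1\}$. For every $\delta>0$,
\begin{equation}\label{wr}
\int_{E\cap\{|t-x|>\delta\}}\frac{dt}{|t-x|}\ge2\log\frac\lambda\delta .
\end{equation}
In particular, $|E|\ge2\lambda$.
\end{lemma}

\begin{proof}
We may assume $x=0$ and $f(0)>0$. Replace $f(z)$ by
\[ \tfrac12\big(f(z)+\overline{f(\bar z)}\big)\sinc(\gamma z),\qquad\gamma>0. \]
This keeps $f(0)$, can only shrink $E$, and raises the type to at most $a+\gamma$. Now $f$ is real on $\R$, and $E'=E\setminus[-\delta,\delta]$ is a finite union of bounded intervals. For $\im z>0$ define
\[ \Theta(z)=\sqrt{z^2-\delta^2}\,\exp\left(\frac12\int_{E'}\frac{\operatorname{sgn}t}{t-z}\,dt\right), \]
with the branch for which $\Theta(z)=z+O(1)$ at infinity.

The function $\arg\Theta$ is bounded and harmonic. Except at finitely many points, its boundary value is $\pi/2$ on $E''=E'\cup(-\delta,\delta)$, and $0$ or $\pi$ on the rest of $\R$. Thus $\im\Theta>0$. Since $\Theta$ is purely imaginary on $E''$, the even reflection of $\im\Theta$ is harmonic on $O=(\C\setminus\R)\cup E''$.

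Let $g(\zeta)=\log|\zeta+\sqrt{\zeta^2-1}|\ge0$ be the Green function of $\C\setminus[-1,1]$, extended by zero. The function $g\circ f$ is continuous and subharmonic. It vanishes on $\R\setminus E$ and is at most $(a+\gamma)|\im z|+C$. So $g\circ f-(a+\gamma)\im\Theta$ is subharmonic and bounded above on $O$. Its upper limit is nonpositive at all but finitely many boundary points. By the extended maximum principle it is nonpositive on $O$. At $z=0$ this reads
\[ a\lambda\le(a+\gamma)\,\delta\exp\left(\frac12\int_{E'}\frac{dt}{|t|}\right). \]
Letting $\gamma\to0$ proves \eqref{wr}. When $(x-\delta,x+\delta)\subset E$, the integral in \eqref{wr} is at most $2\log(|E|/2\delta)$. This gives the last assertion.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{area}]
In polar coordinates about a point $\xi_0$,
\begin{equation}\label{polar}
|\Sigma|=\frac12\int_{|\omega|=1}\int_{E_\omega}|t|^{d-1}dt\,d\omega,\qquad E_\omega=\{t\in\R:\xi_0+t\omega\in\Sigma\}.
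\end{equation}
For (i), choose $\xi_0$ with $|\hat\varphi(\xi_0)|=1$. Then $|E_\omega|\ge2\lambda$, and the inner integral is smallest for $(-\lambda,\lambda)$. For (ii) and (iii), take $\xi_0=0$ and write $E=E_\omega$. Inequality \eqref{wr} holds at both $x=k$ and $x=-k$. We may assume $\int_E|t|\,dt<\infty$.

(ii) Let $I=\{t:t^2<k^2+\lambda^2\}$. For small $\delta$, the set $I$ gives equality in \eqref{wr} at $x=\pm k$. Hence
\[ \int(1_E-1_I)\,w\,dt\ge0,\qquad w(t)=\frac{1}{2|t-k|}+\frac{1}{2|t+k|}=\frac{\max(|t|,k)}{|t^2-k^2|}. \]
The function $|t|-\lambda^2w(t)$ is nonpositive on $I$ and nonnegative outside $I$. This is immediate for $|t|>k$. For $|t|<k$ it follows from $|t|(k^2-t^2)\le2k^3/(3\sqrt3)\le k\lambda^2$. Therefore
\[ \int(1_E-1_I)\,|t|\,dt\ge\lambda^2\int(1_E-1_I)\,w\,dt\ge0, \]
that is, $\int_E|t|\,dt\ge k^2+\lambda^2$. Now use \eqref{polar}.

(iii) We may assume $\int_E|t|\,dt\le4k\lambda$, so that $|E|\le4\sqrt{k\lambda}$. Put $R=(k^3\lambda)^{1/4}$ and $m=|E\cap(k-R,k+R)|$. For small $\delta$, \eqref{wr} gives
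\[ 2\log\frac\lambda\delta\le2\log\frac{m}{2\delta}+\frac{|E|}{R}. \]
Thus $m\ge2\lambda\exp\big(-2(\lambda/k)^{1/4}\big)$. The same holds near $-k$. Since $R=o(k)$, we obtain $\int_E|t|\,dt\ge(4-o(1))k\lambda$, uniformly in $\omega$.
\end{proof}

\section{Application to the Laplace and Helmholtz kernels}\label{s:app}

\subsection{Disc and thin ring}

\begin{proof}[Proof of Theorem~\ref{T2}, except (iii)]
Put $L=a\ell\ge\arccosh2$ and fix a small $\eta>0$. Define $\lambda$ by $1/\cosh(a\lambda)=(1+\eta)\varepsilon$. Then $(1-C\eta)\ell\le\lambda\le\ell$, with an absolute constant $C$. The lower bounds in (i) and (ii) follow from \eqref{low} and Proposition~\ref{area}, because $1.6^2<3\sqrt3/2$. Part (i) of that proposition also gives $N_{\min}\ge c\ell^2$ for every $k$.

For the upper bounds, put $\varepsilon_1=1/\cosh((1+\eta)L)$. Then $\varepsilon_1\le(1-c)\varepsilon$, where $c>0$ depends only on $\eta$. If $k/\ell$ is bounded, take the Chebyshev window of van der Maas \cite{vdM},
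\[ F(t)=\varepsilon_1\cos\big(a\sqrt{t^2-K^2}\big),\qquad K^2=k^2+(1+\eta)^2\ell^2 . \]
We have $F(k)=1$ and $|F|\le e^{CL}$ on $\R$, and $|F(t)|\le\varepsilon_1$ for $|t|\ge K$. Apply Corollary~\ref{cor} with $\Sigma=\overline B_K$, and then Proposition~\ref{arch}. This gives $N_{\min}\le(1+o(1))|D|K^2/(16\pi)$.

If $k/\ell\to\infty$, put $\ell_1=\ell(1+\eta)/(1-\eta)$ and
\[ q(t)=\varepsilon_1\cos\Big((1-\eta)a\sqrt{t^2-\ell_1^2}\Big)\sinc(\eta at),\qquad F(t)=\frac{q(t-k)+q(t+k)}{1+q(2k)}. \]
Then $q(0)=1$ and $|q|\le1$ on $\R$. For $|t|\ge\ell_1$ we have $|q(t)|\le\varepsilon_1\min\big(1,1/(\eta a|t|)\big)$. Since $ak\to\infty$, the function $F$ is a window bounded by $3$. It satisfies $|F(|\xi|)|\le(1+o(1))\varepsilon_1$ outside the ring $\Sigma=\{||\xi|-k|\le\ell_1\}$. Corollary~\ref{cor} gives $N_{\min}\le(1+o(1))|D|k\ell_1/(4\pi)$.

Letting $\eta\to0$ proves (i) and (ii). The order $\ell(k+\ell)$ follows by passing to subsequences on which $k/\ell$ is bounded or tends to infinity.
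\end{proof}

\subsection{Intermediate wavenumbers}

For $0<\alpha<\beta$ and $\im z>0$, let
\[ \Theta_{\alpha,\beta}(z)=\int_0^z\frac{(s^2-\zeta^2)\,ds}{\sqrt{(s^2-\alpha^2)(s^2-\beta^2)}}. \]
The root behaves like $s^2$ at infinity, and $\zeta\in(\alpha,\beta)$ is chosen so that the integral over $(\alpha,\beta)$ vanishes. This is the Schwarz--Christoffel map onto the upper half-plane with two vertical slits, based at $\pm\Theta_{\alpha,\beta}(\alpha)$. For $\alpha=0$, put $\zeta=0$ and $\Theta_{0,\beta}(z)=\sqrt{z^2-\beta^2}$. In both cases $\Theta_{\alpha,\beta}(z)=z+O(1)$.

Let $M_{\alpha,\beta}$ be $\im\Theta_{\alpha,\beta}$, extended to $\C$ by even reflection. It vanishes on the \emph{bands}, which are the real points with $|t|\ge\beta$ and, if $\alpha>0$, those with $|t|\le\alpha$. It is positive and harmonic elsewhere. For $\alpha\le t\le\beta$,
\[ M_{\alpha,\beta}(t)=\int_t^\beta\frac{(s^2-\zeta^2)\,ds}{\sqrt{(s^2-\alpha^2)(\beta^2-s^2)}}. \]
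This is continuous in $(\alpha,\beta,t)$ for $t>0$, because $\zeta\to0$ as $\alpha\to0$. It tends to $0$ as $\beta-\alpha\to0$. By the maximum principle, it increases strictly with $\beta$ when $\alpha<t<\beta$. We define
\begin{equation}\label{Phi}
\Phi(\tau)=\inf\{\beta^2-\alpha^2:\ 0\le\alpha<\tau<\beta,\ M_{\alpha,\beta}(\tau)\ge1\}.
\end{equation}

We use the following theorem of Eichinger and Yuditskii \cite[Theorem 1.3]{EY}. \emph{Let $I$ be a compact interval, $y_0\in I$ and $0<m<|I|$. Let $p$ be a real polynomial of degree at most $n$ with $|\{y\in I:|p(y)|>1\}|\le m$. Then there is a polynomial $p^*$ of degree at most $n$, bounded by $1$ on $I$ outside a single interval of length $m$, such that $|p^*(y_0)|\ge|p(y_0)|$.}

\begin{lemma}\label{even}
Let $f\in\mathcal B_1$ be even, with $m=\int_{\{|f|>1\}}|t|\,dt<\infty$. Let $x>0$ with $|f(x)|>1$, and let $\eta>0$. There are $0\le\alpha<x<\beta$ such that
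\[ \beta^2-\alpha^2\le m,\qquad\log|f(x)|\le(1+\eta)M_{\alpha,\beta}(x). \]
\end{lemma}

\begin{proof}
As in Lemma~\ref{remez}, we may assume that $f$ is real. For small $\gamma>0$, put $f_\gamma(t)=f(t)\sinc^2(\gamma t)/(1+\gamma)$ and $\sigma=1+2\gamma$. By Poisson's formula,
\[ T_n(t)=\sum_{j\in\Z}f_\gamma(t+2\pi nj) \]
is a polynomial of degree at most $\sigma n$ in the variable $y=2n^2(1-\cos(t/n))$. Also, $T_n-f_\gamma\to0$ uniformly on $|t|\le\pi n$. For large $n$ we thus have $|T_n(x)|>1$, and $|T_n|>1$ implies $|f|>1$ on $[0,\pi n]$. Since $dy\le2t\,dt$, the set of $y\in[0,4n^2]$ where $|T_n|>1$ has measure at most $m$.

The quoted theorem gives $T_n^*$ of the same form, with $|T_n^*(x)|\ge|T_n(x)|$. On $[0,\pi n]$ it is bounded by $1$ outside an interval $[\alpha_n,\beta_n]$. This interval contains $x$ and has length at most $m$ in the variable $y$. Along a subsequence, $(\alpha_n,\beta_n)\to(\alpha,\beta)$ with $\beta^2-\alpha^2\le m$.

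A trigonometric polynomial of degree $\nu$ that is bounded by $1$ outside a subset of $[0,2\pi)$ of measure $s\le\pi/2$ is bounded everywhere by $e^{4\nu s}$; see \cite{TY}. The functions $T_n^*\in\mathcal B_\sigma$ are therefore uniformly bounded on $\R$. A subsequence converges locally uniformly to some $f^*\in\mathcal B_\sigma$, which is bounded by $1$ on the bands. Since $|f^*(x)|>1$, we have $\alpha<x<\beta$. The maximum principle, applied as in Lemma~\ref{remez}, gives
\[ \log|f_\gamma(x)|\le\log|f^*(x)|\le\sigma M_{\alpha,\beta}(x). \]
It remains to take $\gamma$ small enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2} (iii)]
Here $L=a\ell\to\infty$. If $S$ is even, so is the distribution $\varphi$ in \eqref{phi}. Let $\Sigma=\{|\hat\varphi|>2\varepsilon\}$. By \eqref{polar}, some direction $\omega$ satisfies $\int_{E_\omega}|t|\,dt\le|\Sigma|/\pi$.

Apply Lemma~\ref{even} to $f(t)=\hat\varphi(t\omega/a)/(2\varepsilon)$ at $x=ka$, with $\eta=1/L$. We have $\log|f(x)|\ge L-\log4$. The function $M_{\alpha,\beta}(t)$ is homogeneous of degree one in $(\alpha,\beta,t)$. After division by $L$, we obtain $\alpha,\beta$ with
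\[ \beta^2-\alpha^2\le\frac{|\Sigma|}{\pi\ell^2},\qquad M_{\alpha,\beta}(k/\ell)\ge1-o(1). \]
By compactness and continuity, $\liminf|\Sigma|/(\pi\ell^2)\ge\Phi(\tau)$. The lower bound follows from \eqref{low}.

For the upper bound, fix $\eta>0$. Choose $\alpha,\beta$ with $\beta^2-\alpha^2\le\Phi(\tau)+\eta$ and $M_{\alpha,\beta}(\tau)>1$. Write $\Theta=\Theta_{\alpha,\beta}$. If $\alpha>0$, choose $\sigma\in[L-C,L]$ with $\sigma\Theta(\alpha)\in\pi\Z$. If $\alpha=0$, take $\sigma=L$. Then $\cos(\sigma\Theta)$ is real and continuous on $\R$, so it extends by reflection to an even function in $\mathcal B_\sigma$. Hence
\[ F(t)=\frac{\cos(\sigma\Theta(t/\ell))}{\cos(\sigma\Theta(k/\ell))} \]
is a window, bounded by $e^{CL}$. Outside $\Sigma=\{\alpha\ell\le|\xi|\le\beta\ell\}$ we eventually have
\[ |F(|\xi|)|\le1/\cosh\big(\sigma M_{\alpha,\beta}(k/\ell)\big)\le\varepsilon/2 . \]
Corollary~\ref{cor} and Proposition~\ref{arch} complete the proof.
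\end{proof}

All the near fields we constructed are even. Comparing the three parts of the theorem therefore shows that $\Phi(\tau)=1+\tau^2$ for $\tau\le1.6$, and that $\Phi(\tau)\sim4\tau$ as $\tau\to\infty$.

\subsection{Uniform error for the logarithm}

\begin{proof}[Proof of Theorem~\ref{T1}]
Multiplying $\varepsilon$ by a constant does not change the claim, so we work with $G=-\frac1{2\pi}\log|x|$. Put $L=\log(a/\varepsilon)\to\infty$ and $\ell=L/a$. Note that $a^{-2}=o(\ell^2)$. Fix a small $\eta>0$.

\emph{Lower bound.} Let $u$ have length $N$ and error at most $\varepsilon$. Put $S=(G-u)1_{B_a}$ and $e=(u-G)1_{D\setminus B_a}$, so that $S+u=G+e$ in $D$. Let $\psi$ be a standard mollifier of integral $1$ supported in $B_{\eta a}$, and put $\varphi=\psi-(P\psi)*S$. Then $\varphi$ is supported in $\overline B_{(1+\eta)a}$ and $\hat\varphi(0)=1$. For small $a$,
\[ \varphi=(P\psi)*u-(P\psi)*e\quad\text{in }(1-\eta)D . \]

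The first term is a sum of at most $N$ plane waves. The second has $L^2$ norm at most $C\varepsilon/a^2$. On $\Omega=(1-\eta)D/2$, convolution by this second term has Hilbert--Schmidt norm at most $C\varepsilon/a^2$. It is therefore within $C\varepsilon/a$ of an operator of rank at most $a^{-2}$. Lemma~\ref{count} and Proposition~\ref{area} (i) give
\[ N+a^{-2}\ge(1-\eta)^3\frac{|D|}{16\pi}\left(\frac{\arccosh\big(a/(C\varepsilon)\big)}{(1+\eta)a}\right)^2 . \]

\emph{Upper bound.} Put $K=\ell/(1-\eta)$. Apply Proposition~\ref{up} with $p=3$, $\Sigma=\overline B_K$ and
\[ F(t)=\frac{\cos\big((1-\eta)a\sqrt{t^2-K^2}\big)}{\cosh L}\,\sinc^2(\eta at/2). \]
Since $\varepsilon\ge1/X$, we obtain a sum of length at most $(|D|/4+\eta)K^2/(4\pi)$ that is within $\varepsilon/2$ of $G*\varphi*h$ on $D$.

Let $g=\varphi-\varphi*h$, which is supported in $B_2$. By Plancherel's formula,
\[ \|g\|_2\le Ce^{-L}/a=C\varepsilon/a^2 . \]
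By \eqref{near}, $G=G*\varphi*h+G*g$ for $|x|\ge a$. Fix a cutoff $\chi$ equal to $1$ on $D$. Elliptic regularity gives $\|\chi\,(G*g)\|_{H^2}\le C\varepsilon/a^2$.

We now use a theorem of DeVore and Temlyakov \cite{DT}: on a two-dimensional torus, every $f\in H^2$ is uniformly within $C\|f\|_{H^2}/m$ of a trigonometric sum with $m$ terms. Apply it to a periodization of $\chi\,(G*g)$. Then $O(a^{-2})$ further waves approximate $G*g$ within $\varepsilon/2$ on $D$.

Letting $\eta\to0$ in both bounds proves the theorem.
\end{proof}

\subsection{Three dimensions}

\begin{corollary}
Let $d=3$, $k=0$, $\varepsilon\in(0,\frac12]$ and $a\to0$, with $\ell=\arccosh(1/\varepsilon)/a$. If $D$ is a box, then $N_{\min}\sim|D|\ell^3/(48\pi^2)$. If $D$ is the unit ball, then
\[ 1-o(1)\le\frac{36\pi N_{\min}}{\ell^3}\le\frac{2\sqrt3}{\pi}+o(1). \]
\end{corollary}

\begin{proof}
The lower bounds follow from \eqref{low} and Proposition~\ref{area} (i). The Chebyshev window and Corollary~\ref{cor} give $N_{\min}\le(\V(D)+o(1))\ell^3/(6\pi^2)$. For a box, a single lattice shows that $\V(D)\le|D|/8$.

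For the ball, let $H$ be the hexagonal lattice of spacing $1$. For $0\le j<J$, put
\[ x_j=(0,0,j/J),\qquad\Lambda_j=\sqrt{1-j^2/J^2}\,H\times J^{-1}\Z,\qquad n_j=(0,0,1). \]
Every forward alias lies on the vertical axis, so this is a cascade. As $J\to\infty$, its cost tends to $\frac{\sqrt3}{2}\int_0^1(1-t^2)\,dt=1/\sqrt3$.
\end{proof}

\section{Positive quadratures}\label{s:pos}

Let $\Gamma$ be the supremum of $\hat g(0)/g(0)$ over nonzero real Schwartz functions on $\R^2$ with $\hat g\ge0$ and $g\le0$ outside $B_1$. The planar packing bound of Cohn and Elkies \cite{CE} states that $1/(4\Gamma)\le0.28868$, so $\Gamma\ge0.866$. We show that the limit in Theorem~\ref{T3} is at least $4\Gamma/\pi>1.1$.

\begin{proof}[Proof of Theorem~\ref{T3}]
Fix a small $\varepsilon$ and put $L=a\ell$. Consider a decomposition with real frequencies and nonnegative weights. We may assume that its length $N$ is at most $\ell^2$. Then $Pu=\sum_\nu p_\nu e^{i\xi_\nu\cdot x}$ with $p_\nu\ge0$. Let $\varphi$ be as in \eqref{phi}.

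By \eqref{low}, $|\{|\hat\varphi|>2\varepsilon\}|\le C\ell^2$. Proposition~\ref{area} (i), applied to $\varphi/\hat\varphi(\xi_0)$ at any point $\xi_0$ of this set, gives $|\hat\varphi|\le2\varepsilon\cosh(CL)$. By Bernstein's inequality, $|\nabla\hat\varphi|\le C_\varepsilon a$.

Fix a small $b>0$. Choose a real even $\psi\in C_c^\infty(B_b)$ with $\hat\psi\ge0$ and $\|\psi\|_2=1$. For $\omega\in\R^2$ put
\[ \psi_\omega(x)=\psi(x)e^{i\omega\cdot x},\qquad y_\nu=\hat\psi(\xi_\nu-\omega),\qquad z=\hat\varphi(\omega). \]
Convolving \eqref{phi} with $\psi_\omega$ gives
\[ \sum_\nu p_\nu y_\nu e^{i\xi_\nu\cdot x}=z\psi_\omega+e\quad\text{in }B_{1-b}. \]
Here $\|e\|_2\le\varepsilon+C_\varepsilon a\|\nabla\psi\|_2\le2\varepsilon$ for small $a$, uniformly in $\omega$. Taking the inner product with $\psi_\omega$ yields
\[ \sum_\nu p_\nu y_\nu^2\ge|z|-2\varepsilon . \]

Let $g$ be a nonzero real Schwartz function with $\hat g\ge0$ and $g\le0$ outside $B_{1-b}$. Since $p_\nu y_\nu\ge0$ and $g\le g(0)$,
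\[ \hat g(0)\sum_\nu p_\nu^2y_\nu^2\le\int g\,\Big|\sum_\nu p_\nu y_\nu e^{i\xi_\nu\cdot x}\Big|^2dx\le g(0)\,(|z|+2\varepsilon)^2 . \]
Whenever $|z|>L\varepsilon$, the Cauchy--Schwarz inequality now gives
\[ \sum_\nu y_\nu^2\ge\frac{\hat g(0)}{g(0)}\left(\frac{L-2}{L+2}\right)^2 . \]
Integrate over these $\omega$. Each $y_\nu^2$ has integral at most $4\pi^2$, so Proposition~\ref{area} (i) implies
\[ 4\pi^2N\ge\frac{\hat g(0)}{g(0)}\left(\frac{L-2}{L+2}\right)^2\frac{\pi}{a^2}\arccosh^2\frac1{L\varepsilon}. \]
The ratio $\hat g(0)/g(0)$ can be taken arbitrarily close to $(1-b)^2\Gamma$, and $b$ is arbitrary. Also, $\arccosh(1/(L\varepsilon))\sim L$ as $\varepsilon\to0$. We conclude with $N_{\min}\sim\ell^2/16$.
\end{proof}

\begin{remark}
A single lattice meeting $D'$ only at $0$ needs no imaginary shift in Section~\ref{s:up}. On the unit disc, real frequencies with unrestricted weights therefore achieve $(2\sqrt3/\pi+o(1))N_{\min}$. According to the recent preprint \cite{OA}, $\Gamma=\sqrt3/2$. The lower bound above for positive weights is then exactly this hexagonal constant.
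\end{remark}

\section{Remarks on complexity}

\paragraph{Laplace kernel.} By Theorem~\ref{T1}, the bound $O(a^{-2}|\log\varepsilon|^2)$ of \cite{Av} has the optimal order when $\varepsilon\le a^{1+c}$ for a fixed $c>0$. Its circular quadratures use at least about $eK^2/(4\pi)$ nodes for a frequency disc of radius $K$. A cascade uses about $K^2/16$.

\paragraph{Helmholtz kernel.} Fix the backward error. Take $N_z$ equally spaced points on a fixed smooth closed curve, with $k$ proportional to $N_z$. The number of close pairs has order $N_z+N_z^2a$. Since $N_{\min}$ is nonincreasing in $a$, Theorem~\ref{T2} shows that the least total number of waves and close pairs has order $N_z^{3/2}$. It is attained for $a$ of order $N_z^{-1/2}$. Filling the disc $|\xi|\le k$, as the SBD does, takes order $N_z^2$ waves.

\paragraph{Limitations.} Our results count waves and are not bounds on running time. In Proposition~\ref{up}, the imaginary parts of the frequencies are $O(\log X)$ and the weights are $O(X^C)$. These constants grow as the cost of the cascade approaches $|D|/4$, so an implementation would need extra working precision. Three questions remain open: whether evenness can be dropped in Theorem~\ref{T2} (iii), the optimal constant for real frequencies with unrestricted weights, and the exact constant for the ball in $\R^3$.

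\end{document}
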